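# A Short Correctness Proof for Propagator Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gent, Jefferson, Linton, Miguel and Nightingale compile an arbitrary constraint, on n variables with domains of size at most d, into a tree of domain tests and deletions. The tree may be exponentially large. Their main theorem is that, when called on non-empty domains, it enforces Generalised Arc Consistency (GAC). It does so in O(nd) domain operations.

We give a shorter proof, for the same algorithm, the same inputs and every branching heuristic. We identify the literals that survive one execution and compare them directly with the allowed tuples in the input. This replaces the original lemma on leaves and the induction over subtrees.

The argument also applies beyond GAC. Among propagators that only remove values and that empty all domains on failure, the construction is exact for all starting parameters if and only if the propagator is monotone and idempotent.

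## 1. Introduction

A constraint solver alternates between search and propagation. Search splits the domains of the variables, and propagation discards values that a constraint rules out. The strongest form of domain propagation for a single constraint is GAC, which keeps a value only if it occurs in an allowed tuple within the current domains. A solver may propagate the same small constraint millions of times, so it can pay to do the reasoning in advance.

Propagator trees, introduced in [2] and developed by Gent et al. [1], are a way of doing so. A lookup table indexed by all possible domains already gives a GAC propagator that uses O(nd) domain operations [1, Section 3.1]. A tree is more delicate: it deletes values before it has read its input, and it assumes that some values are present without testing them. Theorem 1 of [1] states that the result is nevertheless exactly GAC, provided that no input domain is empty and that the solver fails when a domain is emptied.

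### The Proof

The GAC result is the union of the allowed tuples inside the input S. We show that an execution leaves S ∩ L, where L is a union of allowed tuples determined by the leaf reached. Every allowed tuple inside S lies in L. Conversely, L lies in S unless a domain has been emptied. These two inclusions prove the theorem.

Section 2 fixes notation. Section 3 states the algorithm and proves Theorem 1, Corollary 1 and the time bound (Lemma 2) of [1], using no outside results.

### Consequences

Two short sections follow, and the main proof depends on neither. Section 4 covers the optimised generator, which is stated in [1] without proof. Section 5 determines which propagators can take the place of GAC in the theorem. We do not revisit the symmetry reduction or the experiments of [1].

## 2. Theoretical Background

Fix a constraint on n ≥ 1 variables, each with an initial domain of at most d values. Other variables are never read or changed, so we ignore them.

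**Definition 1.** A *literal* is a pair consisting of a variable and a value in its initial domain. The set of all literals is D, so |D| ≤ nd. A *state* is a subset of D. It is *live* if it contains at least one literal of each variable, and it is a *tuple* if it contains exactly one. The *constraint* c is a set of tuples, which are called *allowed*.

**Definition 2.** For a state X, let

$$G(X)=\bigcup\{A\in c : A\subseteq X\}.$$

A *GAC propagator* for c takes a live state S and returns G(S).

This is the notion in [1, Definition 4], since G(S) is the set of supported literals of S. Note that G(X) is always either live or empty.

## 3. Propagator Generation

The construction in Sections 3.1 and 3.2 is that of Gent et al., written in the notation above.

### 3.1. Propagator Trees

**Definition 3.** A *propagator tree* is a rooted binary tree. Each node carries a set of literals, Prune, and each internal node also carries a literal, Test.

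An execution on a state starts at the root. At each node it deletes Prune from the state. At an internal node it then moves left if Test is present and right if it is absent. When the walk ends, the *result* is the remaining state if that is live, and ∅ (failure) otherwise.

The last rule is the convention on failure assumed in [1, Section 3.6]. Failing as soon as a domain is emptied gives the same result, because deletions cannot refill a domain. The code generator of [1, Algorithm 2] prints this walk as nested conditionals, so we identify the tree with its code.

### 3.2. Generating Propagator Trees

The generator takes two states I ⊆ U. Informally, U holds the literals that may be present and I holds those taken to be present.

**Algorithm 1.** SimpleGenTree(U, I)

```
1: W ← G(U)
2: K ← (I ∩ W) ∪ {ℓ ∈ W : ℓ is the only literal of its variable in W}
3: if K = W then return a leaf with Prune = U \ W
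4: choose any ℓ ∈ W \ K
5: return a node with Prune = U \ W, Test = ℓ,
       Left  = SimpleGenTree(W, K ∪ {ℓ}),
       Right = SimpleGenTree(W \ {ℓ}, K)
```

In [1], the sets U, I, W, K are called SD, ValsIn, SD′, ValsIn′. The separate exit given there for W = ∅ is included in line 3, since K ⊆ W.

Both recursive calls preserve I ⊆ U, and both replace U \ I by its proper subset (W \ K) \ {ℓ}. The algorithm therefore terminates, and the tree has depth at most nd.

**Example 1.** Take x ∨ y, with literals x₀, x₁, y₀, y₁ chosen in that order. Suppose that x₀ is found present and x₁ absent. The next node has U = {x₀, y₀, y₁} and K = W = {x₀, y₁}, so it is a leaf that prunes y₀. The input {x₀, y₀, y₁} is reduced to W. The input {x₀, y₀} reaches the same leaf and fails. Neither execution tests y₁.

### 3.3. Correctness

**Theorem 1.** *Let I₀ ⊆ S ⊆ U₀ be states, with S live. For any choices on line 4, the tree SimpleGenTree(U₀, I₀) executed on S has result G(S).*

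**Proof.** Along the path taken by S, the successive values of U and W form a shrinking set, whose members we call the *candidates*. This set starts as U₀ and ends as L, the value of W at the leaf. A literal stops being a candidate exactly when it is pruned, or is tested and found absent. Only candidates are tested, and they have not been pruned, so every test reports membership in the original S. Hence each literal of S is either pruned or in L, and not both. The deletions therefore leave S ∩ L.

An allowed tuple A ⊆ S starts among the candidates. It stays there, because line 1 keeps every allowed tuple among the candidates and no literal of A is found absent. Thus

$$G(S)\subseteq S\cap L. \tag{1}$$

If S ∩ L is not live, then (1) forces G(S) = ∅, and failure is the correct result.

If S ∩ L is live, then L ⊆ S. Indeed, L = K at the leaf, so each ℓ ∈ L belongs to I₀, or was found present, or was at some point the only candidate of its variable. In the first two cases ℓ ∈ S. In the third, ℓ is the only literal of that variable that the live state S ∩ L could contain, so again ℓ ∈ S.

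By line 1, L is a union of allowed tuples, so L ⊆ S gives L ⊆ G(S). Together with (1), this shows that the result S ∩ L equals G(S). ∎

Taking U₀ = D and I₀ = ∅ gives the following.

**Corollary 1.** *For every constraint c and every branching heuristic, SimpleGenTree(D, ∅) is a GAC propagator for c.*

**Lemma 1.** *An execution performs at most nd tests and at most nd deletions. If a deletion costs r and a test costs s, it takes time O(nd max(r, s)).*

**Proof.** The depth is at most nd. A pruned literal is in no later U on the path, so it is pruned only once. ∎

We count tests and deletions separately because, contrary to a remark in the proof of [1, Lemma 2], a literal can be tested and later pruned. In Example 1 this happens to x₀ on the input {x₀, x₁, y₀}. The asymptotic bound stated in [1] is unaffected.

### 3.4. Comparison with the Original Proof

The proof in [1] shows that every subtree is a GAC propagator for its own range of inputs. A lemma first justifies the deletions and handles two kinds of leaf. An induction on tree size then handles three outcomes at an internal node: failure, a move left and a move right. For each move, the lower and upper bounds on the modified state are re-established so that the induction hypothesis applies.

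Two elementary observations are common to both proofs, and we take them from [1]. A tuple inside S is inside every superset of S, and a non-empty domain must contain its only possible value.

The saving comes from applying them to the original input and the final set L. We never apply G to a partly pruned input, and we never have to show that such a state is live or contains I. The untested literals are justified together at the leaf, and failure is considered once, as a consequence of (1).

## 4. Smaller Trees

The constraint is *entailed* on X if every tuple contained in X is allowed. The optimised generator GenTree [1, Algorithm 3] makes three changes to Algorithm 1:

- It omits the node if c is entailed on U.
- It does not branch if c is entailed on W.
- Working upwards, it omits nodes that have no children and prune nothing.

An execution ends when it would move to an omitted node.

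**Corollary 2.** *For a live starting set U₀, Theorem 1 and Lemma 1 also hold for GenTree.*

**Proof.** Every call of Algorithm 1 has a live first argument, because W is live whenever we branch and line 4 never chooses the only literal of a variable. If c is entailed on X, then G(Y) = Y for every live Y ⊆ X, so no call with U ⊆ X prunes anything. All three changes therefore only cut subtrees that prune nothing from a tree of Algorithm 1. This preserves the result and adds no operations. ∎

## 5. Propagators Other Than GAC

Gent et al. note that a tree built from a non-GAC propagator may differ in strength from that propagator, and they leave such trees for future study [1, Section 3.4]. Our proof used only one property of allowed tuples: they are live. This lets us say exactly when Theorem 1 carries over.

**Definition 4.** A *filter* is a map p on states such that p(X) ⊆ X and p(X) is live or empty. It is *monotone* if X ⊆ Y implies p(X) ⊆ p(Y), and *idempotent* if p(p(X)) = p(X) for all X.

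A filter *compiles exactly* if Theorem 1 holds with p in place of G, both on line 1 and in the conclusion, for all I₀ ⊆ S ⊆ U₀ with S live.

**Theorem 2.** *A filter compiles exactly if and only if it is monotone and idempotent.*

**Proof.** Let p be monotone and idempotent, and let F be its set of live fixed points. Then

$$p(X)=\bigcup\{A\in F : A\subseteq X\}.$$

Indeed, each such A satisfies A = p(A) ⊆ p(X), and p(X) is itself either empty or such an A. The proof of Theorem 1 now applies with F in place of c.

Conversely, suppose that p compiles exactly, and let X ⊆ Y. If X is not live, then p(X) = ∅. If X is live, execute the tree for (Y, ∅) on X. Its root prunes Y \ p(Y), so its result p(X) lies in p(Y). Hence p is monotone.

Finally let Z = p(Y). If Z is empty, then p(Z) = Z. Otherwise Z is live, and the tree for (Y, Z) is a single leaf that leaves the input Z unchanged. Again p(Z) = Z, so p is idempotent. ∎

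In particular, any monotone filter compiles exactly once it is iterated to a fixed point. The necessity in Theorem 2 uses the freedom to choose (U₀, I₀), and we do not claim it for the single pair (D, ∅).

## 6. Related Work

### Generated Propagators

The algorithms, and the statements of Theorem 1, Corollary 1 and the time bound, are due to Gent et al. [1, 2]. Their argument is the closest earlier proof, and we know of no simpler one in the literature. They also indicate the reason behind Corollary 2, namely that only parts without propagation are removed. Earlier, Apt and Monfroy [3] generated rules that enforce arc consistency for a constraint given by its tuples.

### Correctness of Propagators

Describing GAC by the allowed tuples inside a state is standard; see, for example, Schulte and Tack [4]. So is the treatment of propagators as monotone and idempotent maps [5]. The representation of such a map by its fixed points, used in Theorem 2, is a classical fact about closure and interior operators.

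Caldwell, Gent and Nightingale [6] derive propagators from constructive proofs of support properties. Demirović et al. [7] certify that a propagator's removals are justified and that it has missed no required removal. Both are general frameworks, whereas our argument concerns one generator.

### Decision Trees

Reading the answers along one path as a certificate for the output is a standard idea in decision tree complexity [8], and our proof follows it. Here the path certifies that G(S) is L if S ∩ L is live, and is empty otherwise.

## 7. Conclusion

The correctness of a propagator tree on a live input follows from two facts about one execution. No allowed tuple in the input is lost, and, unless the execution fails, what remains is a union of allowed tuples. This proves the theorem of Gent et al. under its original hypotheses. With live fixed points in place of allowed tuples, the same proof covers every monotone idempotent filter.
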